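\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{A Short Proof of a Corrected Spectral Bound for Approximate Nash Equilibria of Win-Lose Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a symmetric win-lose game given by an orientation of a simple graph with $n$ nodes and positive eigenvalues $\lambda_1,\ldots,\lambda_m$, and let $\xi=\sum_{i=1}^m\lambda_i/n$. Tsaknakis and Spirakis (2009) state that an $\varepsilon$-approximate symmetric equilibrium can be computed in time $n^{\xi/\varepsilon}$, and deduce the bound $n^{\sqrt m/\varepsilon}$; polynomial factors are suppressed. We do not prove the first statement: we show that it holds if and only if all of PPAD is solvable in polynomial time. We prove a corrected form, with time $n^{\xi^\star/(2\varepsilon)}$, where $\xi^\star$ is the maximum of $\xi$ over all weightings of the nodes. Since $\xi^\star\le\sqrt m$, this gives the second bound in full, with half the exponent. It also gives the first whenever $\xi^\star\le2\xi$, for instance on vertex-transitive graphs. The proof consists of a variance computation and a separating hyperplane, and needs neither stationary points nor a descent algorithm.
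\end{abstract}

\section{Introduction and notation}

Finding a Nash equilibrium of a two-player game is PPAD-complete \cite{CDT}. It remains so when all payoffs are $0$ or $1$ and an inverse polynomial error is allowed \cite{CTV}. It is therefore natural to look for parameters of a game that control the cost of approximating an equilibrium.

Tsaknakis and Spirakis \cite{TS} proposed a spectral parameter. Call a square $\{0,1\}$ matrix $A$ \textbf{oriented} if $A_{ij}+A_{ji}\le1$ for all $i,j$, including $i=j$. Then $B=A+A^\tau$ is the adjacency matrix of a simple graph, the \textbf{induced graph}, and $A_{ij}=1$ directs an edge from $i$ to $j$. Call an oriented matrix \textbf{admissible} if it has no zero column, no row is entrywise at most another row, and the induced graph is connected. These are the five standing assumptions of \cite[Section 6]{TS}. Let $n$ be the order of $A$, let $\lambda_1,\ldots,\lambda_m$ be the positive eigenvalues of $B$, and put $\xi=\sum_{i=1}^m\lambda_i/n$. The main theorem of that paper \cite[Theorem 11]{TS} is the following statement.

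\begin{quote}
\textbf{(S)} Given an admissible $A$ and $\varepsilon>0$, an $\varepsilon$-approximate symmetric equilibrium of the game $(A,A^\tau)$ can be computed in time $n^{\xi/\varepsilon}$.
\end{quote}

Two consequences are drawn there: a worst case bound $n^{\sqrt m/\varepsilon}$, and a polynomial time approximation scheme (PTAS) when $\xi$ is bounded.

In Sections 3--5 we give a short proof of the bound $n^{\xi^\star/(2\varepsilon)}$ for every oriented matrix, where $\xi^\star$ is a weighted version of $\xi$ with $\xi\le\xi^\star\le\sqrt m$. This establishes the worst case bound, but it falls short of (S) when $\xi^\star>2\xi$. Sections 6 and 7, which that proof does not use, explain why a correction is needed. Statement (S) is equivalent to PPAD $\subseteq$ FP. Even a PTAS for admissible matrices with $\xi\le1$ would give a PTAS for all bimatrix games, contrary to the exponential time hypothesis for PPAD.

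Our notation and conventions are as follows:
\begin{itemize}
\item $[n]=\{1,\ldots,n\}$, the superscript $\tau$ is the transpose, $e$ is the all-ones vector, $\Delta_n$ is the set of probability vectors in $\mathbb R^n$, and $\max(v)$ is the largest entry of $v$.
\item For a square matrix $A$, the regret of $x\in\Delta_n$ is $f_A(x)=\max(Ax)-x^\tau Ax$. We call $x$ an \textbf{$\varepsilon$-approximate equilibrium} if $f_A(x)\le\varepsilon$, and an \textbf{equilibrium} if $f_A(x)=0$. An equilibrium always exists \cite{Nash}.
\item For symmetric matrices, $P\succeq Q$ means that $P-Q$ is nonnegative definite. The matrix $Q_+$ is obtained from $Q$ by replacing its negative eigenvalues by $0$. Thus $Q_+\succeq0$, $Q_+\succeq Q$ and $\xi=\tr(B_+)/n$.
\item Algorithms are deterministic and $\varepsilon$ is rational. Running times omit a factor polynomial in the input length and $1/\varepsilon$. Some such factor is necessary in (S), since $\xi$ can be arbitrarily small.
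\end{itemize}

\section{Related results}

Lipton, Markakis and Mehta \cite{LMM} showed that sampling from an equilibrium gives an approximate equilibrium of small support, which can be found by enumeration. The closest method to ours is that of Barman \cite{Barman}. He uses the sample only as a guess, and solves one convex program for each guess. The table compares the bounds for oriented matrices with maximum degree at most $s$, where $s\ge2$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
 & Time\\ \hline
Lipton, Markakis and Mehta & $n^{O(\ln n/\varepsilon^2)}$\\ \hline
Barman & $n^{O(\ln s/\varepsilon^2)}$\\ \hline
Statement (S), false unless PPAD $\subseteq$ FP & $n^{\xi/\varepsilon}$\\ \hline
Theorem \ref{main} & $n^{\xi^\star/(2\varepsilon)}\le n^{\sqrt m/(2\varepsilon)}$\\ \hline
\end{tabular}
\end{center}

The ingredients of our proof have known origins. The grid of sparse vectors, and the idea of measuring distance by the positive part of the spectrum, are from \cite{TS}. Solving an indefinite quadratic program by linearizing its concave part on a grid goes back at least to Vavasis \cite{Vavasis}. The variance computation is Maurey's argument \cite{Pisier}. Section 4 is a one-sided version of two standard facts about the factorization norm $\gamma_2$: it is a maximum of weighted trace norms, and for entries in $[-1,1]$ it is at most the square root of the rank (see \cite{LSS}). We prove what we need of all these. We know of no earlier proof of the bound $n^{\sqrt m/\varepsilon}$ other than the argument in \cite{TS}, which has a gap identified in Section 7.

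The algorithm uses two standard tools. Rational convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. A linear function can be minimized in polynomial time, up to any prescribed error in value and feasibility, over a convex body given with an inner ball, an outer ball and a polynomial time membership test \cite{GLS}.

Two hardness results are used, in Section 7 only. Chen, Teng and Valiant \cite{CTV} proved that, for some constant $a>0$, finding an $n^{-a}$-approximate Nash equilibrium of an $n\times n$ win-lose bimatrix game is PPAD-hard; this has recently been extended to $3$-sparse games \cite{BFGS}. Rubinstein \cite{Rub} proved that, for some constant $\varepsilon>0$, finding an $\varepsilon$-approximate Nash equilibrium of an $n\times n$ game requires time $n^{\log^{1-o(1)}n}$. His result assumes the exponential time hypothesis for PPAD, namely that \textsc{End-of-Line} instances of size $N$ require time $2^{\tilde\Omega(N)}$.

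A later paper of Tsaknakis and Spirakis \cite{TS2} works with strongly connected directed graphs. Our negative results concern the statements of \cite{TS}, and we make no claim about that later paper.

\section{Majorants and properties}

In Sections 3--5, $A$ is any oriented matrix. The function $f_A$ need not be convex, but it becomes convex when a suitable squared distance is added to it.

\begin{definition}
A symmetric matrix $P$ is a \textbf{majorant} if $P\succeq0$ and $P\succeq B$.
\end{definition}

\begin{theorem}\label{sample}
Given a rational majorant $P$ and an integer $k\ge1$, one can find, by solving at most $n^k$ convex quadratic programs, an $x\in\Delta_n$ such that
\[
f_A(x)\le\frac1{2k}\sum_{i=1}^n x_i^\star P_{ii}\qquad\text{for every equilibrium }x^\star.
\]
\end{theorem}

\begin{proof}
For each $y$ that is an average of $k$ vertices of $\Delta_n$, repetitions allowed, minimize over $x\in\Delta_n$ the function
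\[
F_y(x)=f_A(x)+\tfrac12(x-y)^\tau P(x-y).
\]
This is the sum of $\max(Ax)$, an affine function and the convex form $\frac12x^\tau(P-B)x$. Replacing $\max(Ax)$ by a variable $t$ with $Ax\le te$ gives a convex quadratic program. Return the $x$ that attains the smallest of these minima. Since $P\succeq0$, we have $f_A\le F_y$ for all $y$. Hence the output satisfies $f_A(x)\le F_y(x^\star)$ for every enumerated $y$.

Now let $y$ be the average of $k$ independent vertices drawn from the distribution $x^\star$. Each has mean $x^\star$, so the cross terms vanish in expectation, and
\[
\mathbb E\,F_y(x^\star)=\tfrac12\,\mathbb E\,(y-x^\star)^\tau P(y-x^\star)
=\frac1{2k}\Big(\sum_i x^\star_iP_{ii}-(x^\star)^\tau Px^\star\Big).
\]
Some $y$ achieves at most this mean, and $(x^\star)^\tau Px^\star\ge0$. \qed
\end{proof}

For $P=B_+$, the number $\xi$ is the uniform average of the diagonal of $P$. The error, however, is governed by the average with the unknown weights $x^\star$. We therefore look for a majorant whose whole diagonal is small.

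\section{Spectral representation with weights}

\begin{definition}
For $p\in\Delta_n$, let $D_p$ be the diagonal matrix with entries $\sqrt{p_i}$. Put
\[
\xi_p=\tr\big((D_pBD_p)_+\big),\qquad \xi^\star=\max_{p\in\Delta_n}\xi_p .
\]
\end{definition}

\begin{theorem}\label{root}
We have $\xi\le\xi^\star\le\sqrt m$.
\end{theorem}

\begin{proof}
Uniform weights give $\xi_p=\xi$. For any $p$, the matrix $D_pBD_p$ has at most $m$ positive eigenvalues, because $D_pBD_p\preceq D_pB_+D_p$ and the latter has rank at most $m$. The squares of its eigenvalues sum to $\sum_{i,j}p_ip_jB_{ij}^2\le1$. The Cauchy--Schwarz inequality gives $\xi_p\le\sqrt m$. \qed
\end{proof}

\begin{theorem}\label{dual}
For every $c>\xi^\star$ there is a majorant with all diagonal entries less than $c$.
\end{theorem}

\begin{proof}
Otherwise a hyperplane separates the convex set of diagonals of majorants from $(-\infty,c)^n$. Its normal can be taken nonnegative, since the latter set is unbounded below in every coordinate. So some $p\in\Delta_n$ has $\sum_ip_iP_{ii}\ge c$ for every majorant $P$. Replace $p$ by $(1-\eta)p+\eta e/n$ for a small $\eta>0$. Then $D_p$ is invertible and, as $P_{ii}\ge0$, every majorant satisfies $\sum_ip_iP_{ii}\ge(1-\eta)c>\xi^\star$. But
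\[
P=D_p^{-1}(D_pBD_p)_+D_p^{-1}
\]
is a majorant with $\sum_ip_iP_{ii}=\tr(D_pPD_p)=\xi_p\le\xi^\star$, a contradiction. \qed
\end{proof}

\section{Approximating an equilibrium}

The corrected form of (S) now follows.

\begin{theorem}\label{main}
For every oriented matrix and every $\varepsilon>0$, an $\varepsilon$-approximate equilibrium can be computed in time $n^{\xi^\star/(2\varepsilon)}\le n^{\sqrt m/(2\varepsilon)}$.
\end{theorem}

\begin{proof}
Compute a rational majorant whose largest diagonal entry $g$ is at most $\xi^\star+\varepsilon$, and apply Theorem \ref{sample} with $k=\lfloor g/(2\varepsilon)\rfloor+1$. The regret is at most $g/(2k)\le\varepsilon$, and $k\le\xi^\star/(2\varepsilon)+3/2$.

Finding the majorant is a semidefinite program: minimize $t$ over pairs $(P,t)$ with $P$ a majorant and $P_{ii}\le t\le5n$ for all $i$. By Theorems \ref{root} and \ref{dual}, its value is at most $\xi^\star$. The feasible set contains the unit ball around $(2nI,4n)$, and all coordinates on it are at most $5n$ in absolute value. So in polynomial time we obtain a rational $(P,t)$ within distance $\varepsilon/4$ of this set, with $t\le\xi^\star+\varepsilon/4$. Then $P+(\varepsilon/4)I$ is the required majorant. \qed
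\end{proof}

To compare $\xi^\star$ with $\xi$, note that every majorant $P$ and every $p\in\Delta_n$ satisfy
\begin{equation}\label{weak}
\xi_p\le\tr(D_pPD_p)=\sum_ip_iP_{ii}.
\end{equation}
Indeed, in an orthonormal eigenbasis of $D_pBD_p$, each diagonal entry of $D_pPD_p$ is nonnegative and at least the corresponding eigenvalue.

\begin{theorem}\label{cases}
The time bound $n^{\xi/\varepsilon}$ of (S) holds on each of the following classes of oriented matrices:
\begin{enumerate}
\item those with $\xi^\star\le2\xi$, including all whose induced graph is vertex-transitive;
\item those with an equilibrium $x^\star$ such that $\sum_ix_i^\star(B_+)_{ii}\le2\xi$, including all with an equilibrium whose entries are at most $2/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first class is covered by Theorem \ref{main}. In a vertex-transitive graph every diagonal entry of $B_+$ equals $\xi$, so $\xi^\star=\xi$ by (\ref{weak}). For the second class, compute a rational $P$ with $B_+\preceq P\preceq B_++\varepsilon I$. Apply Theorem \ref{sample} for $k=1,2,\ldots$ until the regret is at most $\varepsilon$. This happens by $k=\lceil\xi/\varepsilon+1/2\rceil$. \qed
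\end{proof}

\section{Reduction to symmetric win-lose games}

We turn to the reason why (S) should not be expected in general. This section collects three reductions. The first is the usual symmetrization, in a form similar to \cite[Theorem 1]{TS}.

\begin{theorem}\label{sym}
Let $(R,C)$ be a bimatrix game with payoffs in $[0,1]$. Let $c>0$ satisfy $\max(Rv)\ge c$ and $\max(C^\tau u)\ge c$ for all probability vectors $u,v$, and put
\[
A=\begin{bmatrix}0&R\\C^\tau&0\end{bmatrix}.
\]
From any probability vector $x$ one obtains in polynomial time a pair of strategies for $(R,C)$ whose two regrets sum to at most $8f_A(x)/c$.
\end{theorem}

\begin{proof}
If $f_A(x)>c/4$, any pair will do. Otherwise write $x=(\alpha u,\beta v)$ with probability vectors $u,v$ and $\alpha+\beta=1$. Then $\mu=\max(Ax)\ge c/2$, so $2\alpha\beta\ge x^\tau Ax\ge c/4$. Since $\mu\ge\beta\max(Rv)$ and $\mu\ge\alpha\max(C^\tau u)$, the number
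\[
f_A(x)=\alpha(\mu-\beta u^\tau Rv)+\beta(\mu-\alpha u^\tau Cv)
\]
is at least $\alpha\beta\ge c/8$ times the sum of the regrets of $(u,v)$. \qed
\end{proof}

\begin{theorem}\label{clean}
Given an oriented $A$, one can find in polynomial time either an equilibrium, or an admissible principal submatrix $A'$ such that $f_A=f_{A'}$ on probability vectors supported on the indices of $A'$.
\end{theorem}

\begin{proof}
Repeat the following steps while one applies. If column $j$ is zero, return the pure strategy $j$, which has regret $0$. If row $i$ is entrywise at most another row, delete node $i$. If the graph is disconnected, keep one component. Neither kind of deletion changes $\max(Ax)$ or $x^\tau Ax$ for $x$ supported on the remaining nodes. \qed
\end{proof}

The third reduction passes from arbitrary payoffs to oriented matrices at constant accuracy. It is needed only for Theorem \ref{ptas}. It enforces uniform play by zero-sum side bets, a device based on Alth\"ofer's game \cite{Alt} and used in \cite{BPR}.

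\begin{theorem}\label{round}
Fix an integer $L\ge16$. From a rational $M\in[0,1]^{n\times n}$ one can construct in polynomial time an oriented matrix $A$, such that every probability vector $z$ yields in polynomial time a $u\in\Delta_n$ with $f_M(u)\le Lf_A(z)+18/L$.
\end{theorem}

\begin{proof}
Round the entries of $M$ down to multiples of $1/L$, which changes $f_M$ by at most $1/L$. Write $M=\frac1L\sum_{t\in\mathbb Z_L}M_t$ with $\{0,1\}$ matrices $M_t$, and let $N_t=ee^\tau-M_t$. Let $\mathcal R\subseteq\{0,1\}^n$ consist of $0$, $e$ and all rows and columns of all $M_t$ and $N_t$. For $h=(h_t)_{t\in\mathbb Z_L}\in\mathcal R^L$, put
\[
\tilde h(j,t)=\frac1L\sum_sh_s(j)-h_t(j)\in[-1,1].
\]
Define a matrix $W$, indexed by the polynomially many elements of $[n]\times\mathbb Z_L\times\mathcal R^L$, by
\[
W_{(i,s,h),(j,t,g)}=
\begin{cases}
(M_t)_{ij}&\text{if }t=s+1,\\
0&\text{if }t=s-1,\\
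\frac12+\frac4L\big(\tilde h(j,t)-\tilde g(i,s)\big)&\text{otherwise.}
\end{cases}
\]
Its entries lie in $[0,1]$, and $W+W^\tau$ is a $\{0,1\}$ matrix with unit diagonal.

Given a probability vector $x$ for $W$, put $x_t(j)=\sum_gx(j,t,g)$, $p_t=e^\tau x_t$ and $u=\sum_tx_t$. Let
\[
d_t=\max_{r\in\mathcal R}r^\tau(u/L-x_t),\qquad d=\sum_td_t.
\]
Then $\max\{0,1/L-p_t\}\le d_t\le1/L$. As the $p_t$ sum to $1$, this gives $\sum_t\max\{0,p_t-1/L\}\le d$, and hence $\sum_tp_{t-1}d_t\le2d/L$.

Choose $h_t$ attaining $d_t$, so that $\sum_{j,t}x_t(j)\tilde h(j,t)=d$, and choose $i$ attaining $\max(Mu)$. Since $\sum_s\tilde g(i,s)=0$, the average over $s$ of $W_{(i,s,h),(j,t,g)}$ is at least
\[
\frac12-\frac1L+\frac{(M_t)_{ij}}L+\frac4L\,\tilde h(j,t)-\frac{16}{L^2}.
\]
The last term accounts for the two values $s=t\pm1$, which carry no bet. The rows of $M_t$ lie in $\mathcal R$, so $\sum_t(M_tx_t)_i\ge(Mu)_i-d$. Therefore
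\begin{equation}\label{low}
\max(Wx)\ge\frac12-\frac1L+\frac{\max(Mu)+3d}L-\frac{16}{L^2}.
\end{equation}
Using first the rows and then the columns of $N_t$, we get
\[
x_{t-1}^\tau N_tx_t\ge\frac{x_{t-1}^\tau N_tu}L-p_{t-1}d_t
\ge\frac{u^\tau N_tu}{L^2}-\frac{d_{t-1}}L-p_{t-1}d_t,
\]
and so
\begin{equation}\label{up}
x^\tau Wx=\frac12-\sum_tx_{t-1}^\tau N_tx_t\le\frac12-\frac1L+\frac{u^\tau Mu+3d}L.
\end{equation}
Subtracting (\ref{up}) from (\ref{low}) gives $f_M(u)\le Lf_W(x)+16/L$.

It remains to replace $W$ by an oriented matrix. Fix an odd $Q\ge L^2$, order the indices of $W$, and give each index $a$ the copies $(a,0),\ldots,(a,Q-1)$. Put a regular tournament on the copies of each index. For $a<b$ with $W_{ab}+W_{ba}=1$, direct an edge from $(a,r)$ to $(b,r')$ if $((r+r')\bmod Q)<QW_{ab}$, and in the opposite direction otherwise. This defines $A$.

For all $a,b,r'$, the average over $r$ of $A_{(a,r),(b,r')}$ is at least $W_{ab}-1/Q$. Also, each entry of $A+A^\tau$ is at most the corresponding entry of $W+W^\tau$. So if $x$ is obtained from $z$ by summing over copies, then $\max(Az)\ge\max(Wx)-1/Q$ and $z^\tau Az\le x^\tau Wx$. Hence $f_W(x)\le f_A(z)+1/L^2$. Adding the initial rounding error gives the claim. \qed
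\end{proof}

\section{Induced graphs with small $\xi$}

The parameter $\xi$ is an average over all nodes. It can therefore be driven to $0$ by adding many nodes that contribute little to the spectrum. We do this in such a way that the matrix stays admissible and the new nodes are almost never played.

\begin{theorem}\label{pad}
Let $A$ be admissible of order $n$, and let $q\ge n$ be an integer. In time polynomial in $q$ one can construct an admissible $\hat A$ of order $n+2q+q^2$ with $\xi(\hat A)\le4/\sqrt q$, such that every probability vector $x$ yields in polynomial time a $u\in\Delta_n$ with $f_A(u)\le17\sqrt{f_{\hat A}(x)}$.
\end{theorem}

\begin{proof}
Every node has an incoming edge, so there is a directed cycle and $q\ge n\ge3$. Add two sets $K_1,K_2$ of $q$ nodes each, put $K=K_1\cup K_2$, and add the node set $T=K_1\times K_2$. Add the following edges:
\begin{itemize}
\item from the old node $1$ to all of $K_1$, and from the old node $2$ to all of $K_2$;
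\item from each $(a,b)\in T$ to $a$ and $b$, and from every other node of $K$ to $(a,b)$.
\end{itemize}

\emph{Admissibility.} The graph is oriented and connected, and every node has an incoming edge. View each row as a set of out-neighbors. The old rows meet $[n]$ in nonempty, pairwise incomparable sets, and no new row meets $[n]$. The rows of $K$ are distinct subsets of $T$ of size $q^2-q$, and no other row meets $T$. The rows of $T$ are distinct pairs meeting both $K_1$ and $K_2$, and no other row meets both. So no row is contained in another.

\emph{Spectrum.} The new graph is the edge-disjoint union of the old graph, two stars with $q$ leaves, and the complete bipartite graph between $K$ and $T$. The positive parts of their four adjacency matrices add up to a majorant. A complete bipartite graph with sides of sizes $a,b$ has the single positive eigenvalue $\sqrt{ab}$. By (\ref{weak}) with uniform weights and Theorem \ref{root},
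\[
\xi(\hat A)\le\frac{n\sqrt n+2\sqrt q+\sqrt{2q^3}}{q^2}\le\frac4{\sqrt q}.
\]

\emph{Regret.} Let $\mu=\max(\hat Ax)$ and
\[
\delta=f_{\hat A}(x)=\sum_vx_v\big(\mu-(\hat Ax)_v\big).
\]
Every term of this sum is nonnegative. Let $\kappa$ and $\theta$ be the masses of $x$ on $K$ and $T$, and put $t=\kappa+\theta$. Averaging rows $1$ and $2$ gives $\mu\ge\kappa/2$. Averaging the rows of $K_1$ gives $\mu\ge(1-1/q)\theta\ge2\theta/3$. Hence $\mu\ge2t/7$.

The edges leaving new nodes are exactly the edges between $K$ and $T$, one for each pair. The terms of the new nodes therefore give
\[
\delta\ge t\mu-\kappa\theta\ge\frac{2t^2}7-\frac{t^2}4=\frac{t^2}{28}.
\]
Write the restriction of $x$ to $[n]$ as $(1-t)u$ with $u\in\Delta_n$. For $i\in[n]$ we have $0\le(\hat Ax)_i-(1-t)(Au)_i\le t$. The terms of the old nodes therefore give
\[
\delta\ge(1-t)\big((1-t)f_A(u)-t\big)\ge f_A(u)-3t.
\]
Since $\delta\le1$, we conclude that $f_A(u)\le\delta+3\sqrt{28\delta}\le17\sqrt\delta$. \qed
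\end{proof}

\begin{theorem}\label{ppad}
Statement (S) holds if and only if $\mathrm{PPAD}\subseteq\mathrm{FP}$. The same is true with $n^{O(\xi/\varepsilon)}$ in place of $n^{\xi/\varepsilon}$.
\end{theorem}

\begin{proof}
Assume (S), in either form. Let $(R,C)$ be an $n\times n$ win-lose game and let $\delta>0$. We may suppose that there is no pure equilibrium, so $R_{ij}+C_{ij}\le1$ for all $i,j$. For the same reason, a zero column of $R$ is also zero in $C$, a zero row of $C$ is also zero in $R$, and the two matrices are not both zero. Delete these zero rows and columns. This does not change the regrets of the remaining strategy pairs.

Now every column of $R$ and every row of $C$ contains a $1$. So Theorem \ref{sym} applies with $c=1/n$, and its matrix is oriented. Theorem \ref{clean} either solves the game or makes this matrix admissible. In the latter case apply Theorem \ref{pad} with $q=2n+\lceil16/\delta^2\rceil$, so that $\xi(\hat A)\le\delta$.

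By (S), a $\delta$-approximate equilibrium of $\hat A$ is found in time polynomial in $n$ and $1/\delta$. It gives a pair of strategies for $(R,C)$ with regrets at most $136\,n\sqrt\delta$. Any inverse polynomial accuracy is thus reached in polynomial time, and PPAD $\subseteq$ FP by \cite{CTV}.

Conversely, if PPAD $\subseteq$ FP, an exact Nash equilibrium $(v,x)$ of the game $(A,I)$ can be found in polynomial time. If $x_i>0$, then $v_i=\max(v)>0$, and so $(Ax)_i=\max(Ax)$. Hence $f_A(x)=0$. \qed
\end{proof}

One might try to save (S) by replacing $\xi$ with $1+\xi$, or by keeping only the PTAS for bounded $\xi$ \cite[Theorem 12]{TS}. The next theorem applies to both attempts.

\begin{theorem}\label{ptas}
If there is a PTAS for admissible matrices with $\xi\le1$, then there is a PTAS for all bimatrix games with payoffs in $[0,1]$, and the exponential time hypothesis for PPAD is false.
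\end{theorem}

\begin{proof}
Replace each payoff $r$ by $(1+r)/2$, which halves the regrets. Apply in turn Theorem \ref{sym} with $c=1/2$, Theorem \ref{round}, Theorem \ref{clean} and, if no equilibrium has yet been found, Theorem \ref{pad} with the least permitted $q\ge16$. For fixed $L$, this produces in polynomial time an admissible matrix with $\xi\le1$. A $\delta$-approximate equilibrium of it gives a pair of strategies for the original game with regrets at most $32(17L\sqrt\delta+18/L)$. This is at most $\varepsilon$ for suitable $L$ and $\delta$ depending only on $\varepsilon$. The last assertion follows from \cite{Rub}. \qed
\end{proof}

We can also point to a step of \cite{TS} that fails. The proof of its covering theorem (Theorem 10 there) asserts that the trace of $(I-ey^\tau)B_+(I-ye^\tau)$ is at most $\tr B_+$ for the probability vector $y$ being approximated. This trace equals
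\[
\tr B_+-2e^\tau B_+y+n\,y^\tau B_+y.
\]
Take the directed cycle on $n\ge9$ nodes, which is admissible, and let $y$ be a vertex of $\Delta_n$. The diagonal of $B_+$ is constant and $B_+e=2e$, so the trace is $2\tr B_+-4$. The eigenvalues of $B$ lie in $[-2,2]$, have sum $0$ and have sum of squares $2n$, so $\tr B_+\ge n/2>4$. The asserted inequality thus fails at $y$, and by continuity at all nearby vectors, whatever the size of their support.

\section{Discussion and future work}

The positive spectrum of the induced graph does control the cost of approximating an equilibrium, as proposed in \cite{TS}, provided that the nodes are allowed arbitrary weights. With uniform weights a hard game can be hidden in a small part of a large graph. The parameter $\xi^\star$ is not affected by this, since it cannot decrease when nodes are added. By Theorem \ref{dual} and (\ref{weak}), it is the value of the semidefinite program in Theorem \ref{main}, so it can be approximated in polynomial time. Every class of oriented matrices on which it is bounded has a PTAS.

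Two questions remain. Is the linear dependence of the exponent on $\xi^\star/\varepsilon$ necessary in the range where it improves on \cite{LMM}? And how much larger can $\xi^\star$ be than the maximum of $\xi$ over all induced subgraphs? A constant ratio would give a version of (S) in which $\xi$ is replaced by a constant multiple of that unweighted maximum.

\begin{thebibliography}{99}

\bibitem{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.} 199 (1994).

\bibitem{BPR} Y. Babichenko, C. H. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? \emph{ITCS} 2016.

\bibitem{Barman} S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. arXiv:1406.2296; preliminary version in \emph{STOC} 2015.

\bibitem{BFGS} E. Batziou, J. Fearnley, A. Ghosh, R. Savani. The complexity of sparse win-lose bimatrix games. arXiv:2602.18380 (2026).

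\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM} 56 (2009).

\bibitem{CTV} X. Chen, S.-H. Teng, P. Valiant. The approximation complexity of win-lose games. \emph{SODA} 2007.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20 (1980).

\bibitem{LSS} T. Lee, A. Shraibman, R. \v Spalek. A direct product theorem for discrepancy. \emph{CCC} 2008.

\bibitem{LMM} R. J. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. \emph{EC} 2003.

\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.} 54 (1951).

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

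\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS} 2016; arXiv:1606.04550.

\bibitem{TS} H. Tsaknakis, P. G. Spirakis. A graph spectral approach for computing approximate Nash equilibria. arXiv:0909.4686; ECCC TR09-096 (2009).

\bibitem{TS2} H. Tsaknakis, P. G. Spirakis. Practical and efficient approximations of Nash equilibria for win-lose games based on graph spectra. \emph{WINE} 2010.

\bibitem{Vavasis} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Programming} 57 (1992).

\end{thebibliography}
\end{document}
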